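\documentclass{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{enumitem}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand\EE{\mathbb E}
\newcommand\RR{\mathbb R}
\newcommand\eps{\varepsilon}
\newcommand\cM{\mathcal M}
\newcommand\cH{\mathcal H}
\newcommand\cS{\mathcal S}
\newcommand\cC{\mathcal C}
\newcommand\cI{\mathcal I}
\newcommand\uz{\underline z}

\title{The golden hello need not follow a threshold rule}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study sign-on bonuses in the contracting model of Alvarez, Ekren and Huang, where a principal pays a risk averse agent up to $N$ bonuses at dates of her choice. Their simulations with one bonus suggest that it is paid at signing when the agent's reservation utility is high enough. We show that no such rule follows from their assumptions. Take any two disjoint compact sets of reservation utilities in an open interval whose endpoints have ratio $N+(1+k)^{1/(\gamma-1)}$, where $k$ is the transaction cost and $\gamma>2$ is the risk aversion parameter. We construct a model in which a sign-on bonus is optimal on the first set and strictly suboptimal on the second. The threshold rule can fail even for the utility and the quadratic effort cost used in their simulations. Our examples have small noise, a long horizon, and a ratio of discount rates just above $1/\gamma$. They rest on an explicit formula, valid in that regime, for the option value of an unspent bonus.
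\end{abstract}

\section{Introduction}

A contract specifies how much an agent (he) is paid and also when. If he is impatient, the principal (she) saves money by paying early. If his effort is hidden, she has a reason to wait, because only a payment that is still outstanding can respond to performance. A sign-on bonus, or golden hello, is the extreme outcome of this trade-off. It is natural to ask which agents should receive one.

The continuous-time theory begins with \citet{HM}. \citet{San} made the agent's continuation utility the state of a control problem, and \citet{CPT} justified this reduction in general. \citet{PT} let the two parties discount at different rates. Write $\delta$ for the ratio of the agent's rate to the principal's, and $\xi^{1/\gamma}$ for the utility of a payment $\xi$. They show that the infinite-horizon problem degenerates when $\delta\gamma\le1$, because the principal gains by deferring pay.

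\citet{ABEH} consider finitely many payments at fixed dates, and \citet{AEH} let the principal choose the dates. The latter paper characterizes her value by a system of variational inequalities and studies the golden hello numerically. With one bonus and $\delta\gamma>1$, it finds a golden hello for the agents whose reservation utility is high enough. For $1/\gamma<\delta<1$ it also reports that the bonus is monotone in the agent's utility, and that the golden hello recedes as bonuses are added, surviving on an intermediate range when there are two. \citet{BDV} obtain a classical solution of a related model with a single payment. What they call a golden hello is an initial rent, whereas here it is a payment at time zero.

This paper asks how much of that numerical picture can be turned into a theorem. We call the set of reservation utilities at which a positive payment at time zero is optimal the \emph{golden hello set}. It is easy to see that this set is empty if $\delta\gamma<1$ and contains a half-line if $\delta\gamma>1$. Our contributions concern what happens below that half-line. All the models we construct satisfy the assumptions of \citet{AEH} and have $1/\gamma<\delta<1$.
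\begin{enumerate}[label=\roman*)]
\item Fix $\gamma>2$, the transaction cost $k>0$ and the number $N$ of bonuses. Within a range of reservation utilities of ratio $\Lambda=N+(1+k)^{1/(\gamma-1)}$, the golden hello set can contain any given compact set and avoid any other compact set disjoint from it (Theorem~\ref{thm:pattern}). In particular it can have arbitrarily many components, already for $N=1$. In the same model, one more bonus makes the golden hello optimal on both sets.
\item When the noise is small, $\delta\gamma-1$ is of the order of its variance, and the horizon is long in the sense of \eqref{regime}, we compute the option value of an unspent bonus. Away from borderline cases, the formula decides whether payment at time zero is exactly optimal (Theorem~\ref{thm:criterion}). In this regime the ratio $\Lambda$ cannot be improved by more than a factor $4^\gamma$ (Proposition~\ref{prop:window}).
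\item For the utility, effort cost and transaction cost used in the simulations of \citet{AEH}, and suitable noise, discount rate and horizon, a golden hello is optimal at reservation utilities $0.7$ and $1.7$ but not at $1.4$ (Theorem~\ref{thm:example}).
\end{enumerate}
The horizon, the noise and the discount rates are part of the construction. We do not decide whether a threshold rule holds for $\delta>1$.

Disconnected action regions are known in dividend problems with jumps \citep{AM}, and in choices among several projects or jobs \citep{DMV,HJ}. The mechanism here is different. The principal can absorb a shock to the agent's utility by adjusting an unspent bonus or by adjusting his future effort. The two are substitutes, so the value of keeping a bonus depends on the elasticity of all future effort. It need not be monotone in the agent's utility. To compute it we use the multiplier of the participation constraint as a state, as in the dual approach to limited commitment of \citet{MZ}. The main difficulty is that an expansion of the value only shows a golden hello to be nearly optimal. Exact optimality requires a sharp bound on the curvature of a value function that is only known to be a viscosity solution.

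Section~\ref{sec:model} recalls the model. Section~\ref{sec:fb} solves a first-best benchmark. Section~\ref{sec:sb} states the results for the second-best problem, and Section~\ref{sec:example} treats the quadratic example. The remaining proofs are in the appendices.

\section{The principal-agent model}\label{sec:model}

The agent chooses the drift $a\in[0,\bar a]$ of an output process with volatility $\sigma>0$, at cost $h(a)$. He discounts at rate $r$ and the principal at rate $\rho$, and $\delta=r/\rho$. She pays up to $N$ bonuses before the horizon $T$, each at a proportional transaction cost $k>0$, and makes a final payment at $T$. We impose throughout the standing assumptions of \citet{AEH}.

\begin{assumption}\label{ass}
The utility of a payment $\xi\ge0$ is $\xi^{1/\gamma}$ with $\gamma>2$. The cost $h\in C^3([0,\infty))$ satisfies $h(0)=0$, $\beta:=h'(0)>0$ and $h''(0)>0$, and $h'$ is convex.
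\end{assumption}

A change of time unit replaces $(r,\rho,\sigma^2,T)$ by $(1,\rho/r,r\sigma^2,rT)$ and preserves both parties' utilities. We therefore take $r=1$ and put
\[
\eps:=\sigma^2,\qquad \kappa:=\gamma-\rho,\qquad c:=(1+k)^{-1/(\gamma-1)}\in(0,1).
\]
Thus $\kappa$ has the sign of $\delta\gamma-1$. Let $\hat a(Z)$ maximize $Za-h(a)$ over $[0,\bar a]$. This map is Lipschitz.

We work with the reduced problem of \citet[(11)--(14)]{AEH}. Let $B$ be a Brownian motion with augmented filtration $(\mathcal F_t)$. A control with $n$ bonuses consists of a predictable process $Z$, stopping times $0\le\tau_1\le\dots\le\tau_n<T$, and $\mathcal F_{\tau_i}$-measurable bonus utilities $\eta_i\ge0$. The effort is $a_t=\hat a(Z_t)$, and the agent's continuation utility is
\[
Y_t=y+\int_0^t\big(Y_u+h(a_u)\big)du+\sigma\int_0^tZ_u\,dB_u-\sum_{i=1}^n\eta_i\mathbf 1_{\{\tau_i\le t\}}.
\]
The control is admissible if $Y\ge0$, and $\sup_t|Y_t|$ and $(\int_0^TZ_t^2dt)^{1/2}$ belong to $L^p$ for some $p>\gamma$. The principal's value $v^n_T(y)$ is the supremum of
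\[
J=\EE\Big[\int_0^T\rho e^{-\rho t}a_t\,dt-(1+k)\sum_{i=1}^ne^{-\rho\tau_i}\eta_i^\gamma-e^{-\rho T}Y_T^\gamma\Big].
\]
We write $v^n$ for $v^n_T$. In the notation of \citet{AEH}, $V^{p,n}(t,y)=v^n_{T-t}(y)$. Define
\begin{align*}
\cM v(y)&:=\max_{0\le\eta\le y}\{v(y-\eta)-(1+k)\eta^\gamma\},\\
\cH(P,\omega)&:=\sup_{Z\ge0}\big\{\rho\hat a(Z)-Ph(\hat a(Z))-\tfrac12\omega Z^2\big\}.
\end{align*}
We use the following part of \citet[Theorem 2]{AEH}. The map $(T,y)\mapsto v^n_T(y)$ is continuous on $(0,\infty)\times[0,\infty)$, concave in $y$, and zero at $y=0$. On $(0,\infty)^2$ it is a viscosity solution of
\begin{equation}\label{hjb}
\min\big\{\partial_Tv^n+\rho v^n-yv^n_y-\cH(-v^n_y,-\eps v^n_{yy}),\ v^n-\cM v^{n-1},\ -v^n_{yy}\big\}=0,
\end{equation}
where the middle term is omitted for $n=0$.

Introduce the discounted utilities $\zeta_i:=e^{-\tau_i}\eta_i$ and $\zeta_0:=e^{-T}Y_T$. Then $\EE\sum_{i=0}^n\zeta_i=y+\EE\int_0^Te^{-t}h(a_t)dt$. Hence, for every multiplier $P$,
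\begin{equation}\label{lagr}
\begin{split}
J+Py=\EE\Big[&\int_0^T\big(\rho e^{-\rho t}a_t-Pe^{-t}h(a_t)\big)dt\\
&+\sum_{i=1}^n\big(P\zeta_i-(1+k)e^{\kappa\tau_i}\zeta_i^\gamma\big)+P\zeta_0-e^{\kappa T}\zeta_0^\gamma\Big].
\end{split}
\end{equation}

\section{The first-best problem}\label{sec:fb}

Our benchmark is obtained by setting $\rho=\gamma$ in \eqref{lagr}, maximizing pointwise, and letting $T\to\infty$. Throughout the paper, positive variables $P$ and $z$ are linked by
\[
P=\gamma z^{\gamma-1}.
\]
The pointwise maximizers are then $\zeta_0=z$ and $\zeta_i=cz$. Each bonus contributes
\[
\phi(P):=\max_{\eta\ge0}\{P\eta-(1+k)\eta^\gamma\}=(\gamma-1)cz^\gamma,\qquad \phi'(P)=cz,
\]
and the total is
\[
\overline W_n(P):=\int_0^\infty\max_{a\in[0,\bar a]}\{\gamma e^{-\gamma t}a-Pe^{-t}h(a)\}\,dt+(\gamma-1)(1+nc)z^\gamma.
\]
We denote the effort, its cost and its marginal cost by
\[
a(z):=\hat a(z^{1-\gamma}),\qquad b(z):=h(a(z)),\qquad s(z):=h'(a(z)).
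\]
These functions are nonincreasing and locally Lipschitz, and $a(z)>0$ exactly when $z<z^*:=\beta^{-1/(\gamma-1)}$. Finally, put
\[
H(z):=\int_0^\infty e^{-t}b(ze^t)dt,\qquad y_n(z):=(1+nc)z-H(z),\qquad d_n(z):=y_n(z)+b(z).
\]

\begin{proposition}\label{prop:fb}
Let $n\ge0$.
\begin{enumerate}
\item We have $zy_n'(z)=d_n(z)\ge(1+nc)z$. The function $y_n$ has a single zero $\uz_n$, which lies in $(0,z^*)$ and is strictly decreasing in $n$.
\item We have $\overline W_n'(P)=y_n(z)$ and $w_n(P):=\overline W_n''(P)=d_n(z)/((\gamma-1)P)$. Moreover,
\begin{equation}\label{fbode}
\gamma\overline W_n(P)-(\gamma-1)P\,y_n(z)=\max_{a\in[0,\bar a]}\{\gamma a-Ph(a)\}.
\end{equation}
\end{enumerate}
\end{proposition}

Let $z_n:(0,\infty)\to(\uz_n,\infty)$ be the inverse of $y_n$. The benchmark value at $y>0$ is
\[
\bar v_n(y):=\min_{P>0}\{\overline W_n(P)-Py\}=\int_0^\infty\gamma e^{-\gamma t}a(ze^t)dt-(1+nc)z^\gamma,\qquad z=z_n(y).
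\]
It does not depend on the payment dates. Near the benchmark, those dates are determined by the first-order corrections for noise and impatience.

\section{The second-best problem}\label{sec:sb}

\subsection{The golden hello set}

For $N\ge1$, the golden hello set is
\[
\cS_N:=\big\{y>0:\ v^N(y)=v^{N-1}(y-\eta)-(1+k)\eta^\gamma\text{ for some }\eta\in(0,y]\big\}.
\]
It is the section at time zero of the bonus payment region of \citet[Section 5.3]{AEH}. An agent with reservation utility $y$ is started at a maximizer of $v^N$ on $[y,\infty)$. We say that \emph{participation binds} at $y$ if the only maximizer is $y$ itself.

\begin{proposition}\label{prop:general}
If $\delta\gamma<1$, then $\cS_N$ is empty. If $\delta\gamma>1$, then $\cS_N$ contains all sufficiently large $y$.
\end{proposition}

The first statement is the deferral argument of \citet{PT}. Since it holds for every horizon, no positive bonus is optimal at any $t<T$ when $\delta\gamma<1$. The nonempty payment region computed for $\delta\gamma=0.96$ in \citet[Section 5.3]{AEH} must therefore be a numerical artifact.

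\subsection{Main results for the second-best problem}

Let $\Lambda:=N+1/c=N+(1+k)^{1/(\gamma-1)}$.

\begin{theorem}[Arbitrary patterns]\label{thm:pattern}
Let $\gamma>2$, $k>0$, $N\ge1$ and $y_\circ>0$. Let $K_+$ and $K_-$ be disjoint compact subsets of $(y_\circ,\Lambda y_\circ)$. There exist a smooth cost $h$ satisfying Assumption~\ref{ass}, constants $\bar a,\sigma,T>0$, and a discount rate $\rho\in(1,\gamma)$ such that
\begin{enumerate}
\item $K_+\subset\cS_N$;
\item $v^N>\cM v^{N-1}$ on $K_-$, so that $K_-\cap\cS_N=\emptyset$;
\item $K_+\cup K_-\subset\cS_{N+1}$.
\end{enumerate}
Participation binds on $K_+\cup K_-$, both with $N$ and with $N+1$ bonuses.
\end{theorem}

The theorem follows from a criterion that applies to every cost function. Fix $\gamma,k,h,\bar a$ and a constant $\theta>0$. We call a sequence of parameters $(\sigma,\rho,T)$ \emph{critical} if
\begin{equation}\label{regime}
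\eps\to0,\qquad \kappa/\eps\to\theta,\qquad T\ge\log(1/\eps),\qquad \eps T\to0.
\end{equation}
A property holds \emph{eventually} if it holds for all but finitely many terms. For $n\ge1$, define
\[
\Gamma_n(z):=\frac{\gamma(\gamma-1)\,s(z)^2}{2\,d_{n-1}(z)\,d_n(z)},\qquad
O_n(z):=\max_{z\le u\le z^*}\int_z^u\big(\Gamma_n(x)-\theta\big)\frac{dx}x,
\]
with $O_n(z):=0$ for $z>z^*$. Define also the open sets
\begin{align*}
\cC_n&:=(0,\uz_{n-1})\cup\{z>0:O_n(z)>0\},\\
\cI_n&:=\operatorname{int}\{z\in(\uz_{n-1},z^*):O_n(z)=0,\ \Gamma_n(z)<\theta\}\cup(z^*,\infty).
\end{align*}

\begin{theorem}[The option value of a bonus]\label{thm:criterion}
Consider a critical sequence, an integer $N\ge1$ and a compact set $K\subset(0,\infty)$. Participation eventually binds on $K$, and the following hold.
\begin{enumerate}
\item If $z_N(K)\subset(\uz_{N-1},\infty)$, then, uniformly for $y\in K$,
\[
v^N(y)-\cM v^{N-1}(y)=\sigma^2c\,z^\gamma O_N(z)+o(\sigma^2),\qquad z=z_N(y).
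\]
\item If $z_N(K)\subset\cC_N$, then eventually $v^N>\cM v^{N-1}$ on $K$.
\item If $z_N(K)\subset\cI_N$, then eventually $K\subset\cS_N$. The optimal sign-on bonus has utility $cz_N(y)+o(1)$.
\end{enumerate}
\end{theorem}

Along critical sequences, a range restriction like the one in Theorem~\ref{thm:pattern} is necessary.

\begin{proposition}\label{prop:window}
Suppose that $y\in\cS_N$ for infinitely many terms of a critical sequence. Then every $y'>4^\gamma\Lambda y$, except possibly $y'=(1+Nc)z^*$, eventually belongs to $\cS_N$.
\end{proposition}

\begin{remark}\hfill
\begin{enumerate}[label=\roman*)]
\item Taking for $K_+$ and $K_-$ interlaced unions of intervals gives arbitrarily many components of $\cS_N$, for any $\gamma>2$, $k>0$ and $N\ge1$. Any two disjoint compact subsets of $(0,\infty)$ are allowed once $N$ or $k$ is large enough.
\item The three terms of $d_n=z+ncz+(b-H)$ measure how much of a shock can be absorbed by the final payment, by the unspent bonuses, and by future effort. The cost of risk is inversely proportional to their sum. Per unit of its cost and per unit of time, an unspent bonus saves $\sigma^2\Gamma_n$ in risk and loses about $\sigma^2\theta$ through the agent's impatience. Since $z$ grows like $e^t$, the largest net gain from waiting is $\sigma^2O_n$ to first order. For $z<\uz_{n-1}$, limited liability rules out paying $cz$ at once.
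\end{enumerate}
\end{remark}

\section{An example with quadratic cost}\label{sec:example}

Gaps do not require a specially designed cost. The preferences and costs below are those of \citet[Section 5]{AEH}.

\begin{theorem}\label{thm:example}
Let $\gamma=3$, $k=0.1$, $h(a)=\frac12a^2+a$ and $\bar a=4$. Take $\rho=3-\frac94\sigma^2$ and $T=\log(1/\sigma^2)$. For all sufficiently small $\sigma>0$,
\[
[0.6,0.8]\cup[1.65,1.9]\subset\cS_1,\qquad [1.35,1.49]\cap\cS_1=\emptyset,
\]
and participation binds on the three intervals.
\end{theorem}

\begin{proof}
Here $z^*=1$, $\theta=9/4$ and $c=1.1^{-1/2}$. On $[5^{-1/2},1]$ we have $s(z)=z^{-2}$ and $b(z)=(z^{-4}-1)/2$. Hence
\[
y_n(z)=(0.6+nc)z+0.5-0.1z^{-4},\qquad \Gamma_1(z)=3/Q(z),
\]
where
\[
Q(z):=0.6(0.6+c)z^6+0.4(1.2+c)z+0.16z^{-4}.
\]
The function $Q$ is convex, and $\Gamma_1>\theta$ exactly when $Q<4/3$. Rounded to four decimals, its values are
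\[
\begin{array}{c|cccccc}
z&0.65&0.70&0.75&0.77&0.80&0.85\\\hline
Q(z)&1.5265&1.3790&1.3176&1.3127&1.3241&1.3902
\end{array}
\]
Thus $\Gamma_1>\theta$ on $[0.75,0.8]$ and $\Gamma_1<\theta$ outside $(0.7,0.85)$. It follows that $[0.75,0.8]\subset\cC_1$ and $(0.85,1)\subset\cI_1$.

Since $0<Q'(0.77)<0.011$, convexity gives $Q>1.31$ on $[0.7,0.85]$. Therefore
\[
\int_{0.7}^{0.85}(\Gamma_1-\theta)^+\frac{dx}x<0.041\log\frac{85}{70}<0.008<0.28\log\frac{65}{63}<\int_{0.63}^{0.65}(\theta-\Gamma_1)\frac{dx}x,
\]
so $O_1=0$ on $[5^{-1/2},0.63]$. As $y_0(0.59)>0.02$, we obtain $(0.59,0.63)\subset\cI_1$. Finally, the rounded values of $y_1$ are
\[
\begin{array}{c|cccccc}
z&0.59&0.63&0.75&0.80&0.85&1\\\hline
y_1(z)&0.5913&0.8439&1.3490&1.4986&1.6289&1.9535
\end{array}
\]
and Theorem~\ref{thm:criterion} applies along every sequence $\sigma\to0$.
\end{proof}

The argument gives no explicit bound on how small $\sigma$ must be.

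\appendix

\section{Proofs of Propositions \ref{prop:fb} and \ref{prop:general}}

\subsection{Proof of Proposition \ref{prop:fb}}

We have $H(z)=z\int_z^\infty b(u)u^{-2}du$, so $zH'=H-b$. Also $H\le b$, because $b$ is nonincreasing. This gives $zy_n'=d_n\ge(1+nc)z$. The claims on $\uz_n$ follow from $y_n(0+)=-h(\bar a)<0<y_n(z^*)$ and $y_n=y_{n-1}+cz$.

The maximizer in the definition of $\overline W_n$ is $a(ze^t)$. The envelope theorem gives $\overline W_n'=-H(z)+(1+nc)z$, and the formula for $w_n$ follows. Let $G(P)$ be the right side of \eqref{fbode}. The integral term of $\overline W_n$ is $I(P)=\int_0^\infty e^{-\gamma t}G(Pe^{(\gamma-1)t})dt$, and integration by parts gives $(\gamma-1)PI'=\gamma I-G$. The power term contributes zero to the left side of \eqref{fbode}.\qed

\subsection{Proof of Proposition \ref{prop:general}}

Let $\kappa<0$ and $0<\eta\le y$. Take a control with $N-1$ bonuses that is admissible from $y-\eta$. Start it from $y$, add a bonus $\eta e^{T/2}$ at time $T/2$, and relabel the dates in increasing order. The state is raised by $\eta e^t$ before $T/2$ and is unchanged afterwards. Hence
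\[
v^N(y)\ge v^{N-1}(y-\eta)-(1+k)e^{\kappa T/2}\eta^\gamma>v^{N-1}(y-\eta)-(1+k)\eta^\gamma.
\]

Now let $\kappa>0$ and $P\ge\beta^{-1}\rho\max\{1,e^{(1-\rho)T}\}$. Since $h(a)\ge\beta a$, the integrand in \eqref{lagr} is nonpositive. Start from $y=(nc+e^{-\kappa T/(\gamma-1)})z$, take $Z=0$, and pay $n$ bonuses $cz$ at time zero. This maximizes every term of \eqref{lagr}. The control is therefore optimal, $y\in\cS_n$ if $n\ge1$, and
\begin{equation}\label{large}
\max_{x\ge0}\{v^n(x)+Px\}=n\phi(P)+\max_{\zeta\ge0}\{P\zeta-e^{\kappa T}\zeta^\gamma\}.
\end{equation}
As $P$ varies, these values of $y$ fill a half-line.\qed

\section{Proof of Theorem \ref{thm:criterion}}

We first estimate the derivative of the value with respect to the horizon, which reduces \eqref{hjb} to inequalities in one variable. We then identify the cost of risk and the option value. The last step proves exact optimality of the golden hello.

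Fix a critical sequence. We may assume $1<\rho<\gamma$ and $T>2$. Limits and $o(\cdot)$ refer to this sequence, and constants $C$ do not depend on its terms. For $P\in\RR$, let
\[
W^n(P):=\max_{y\ge0}\{v^n(y)+Py\}.
\]
By \eqref{lagr} and the concavity of $v^n$, this function is finite, convex and nondecreasing. The set of maximizers is $\partial W^n(P)$, and $v^n(y)=\inf_P\{W^n(P)-Py\}$. For $P>0$ the same transform maps $\cM v^{n-1}$ to $W^{n-1}+\phi$. Hence
\[
D_n:=W^n-W^{n-1}-\phi\ge0,\qquad n\ge1.
\]
We set $D_0:=+\infty$. For $n\ge1$, \eqref{large} gives $D_n=0$ on $\{z\ge z^*\}$. We also have
\begin{equation}\label{wait}
D_n(P)>0\text{ and }y\in\partial W^n(P)\quad\Longrightarrow\quad v^n(y)>\cM v^{n-1}(y),
\end{equation}
because in that case $\cM v^{n-1}(y)+Py\le W^{n-1}(P)+\phi(P)<v^n(y)+Py$.

\subsection{Convergence and dependence on the horizon}

Write $\underline P_n:=\gamma\uz_n^{\gamma-1}$.

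\begin{lemma}\label{lem:zero}
We have $v^n_S\to\bar v_n$ locally uniformly on $(0,\infty)$, uniformly for $|S-T|\le1$. Locally uniformly in $P>0$, we have $W^n(P)\to\overline W_n(P\vee\underline P_n)$, and the elements of $\partial W^n(P)$ are eventually positive and converge to $y_n(z)^+$.
\end{lemma}

\begin{proof}
Let $\Phi_z(\zeta):=\zeta^\gamma-P\zeta+(\gamma-1)z^\gamma$. This function is convex and nonnegative on $[0,\infty)$, and it vanishes only at $z$. Since $\kappa>0$ and $\int_0^\infty|\rho e^{-\rho t}-\gamma e^{-\gamma t}|dt\to0$, identity \eqref{lagr} gives
\begin{equation}\label{upper}
J+Py\le\overline W_n(P)-\EE\Phi_z(\zeta_0)+o(1),
\end{equation}
uniformly in $P>0$, $y\ge0$, the horizon and the control. Thus $v^n_S\le\bar v_n+o(1)$.

Conversely, fix $y>0$, $z=z_n(y)$, and $t_1>0$ with $ze^{t_1}\ge z^*$. Use $Z_t=s(ze^t)$, which induces effort $a(ze^t)$. Switch to $Z=0$ at time $t_1$, or earlier if $|\sigma\int_0^te^{-u}Z_udB_u|$ reaches $y$. Then $Y\ge0$, and $e^{-t_1}Y_{t_1}$ is bounded and converges in probability to $y+H(z)=(1+nc)z$. At $t_1$, pay $n$ bonuses equal to $cY_{t_1}/(1+nc)$. Since $\kappa S\to0$, the payoff tends to $\bar v_n(y)$. Concavity makes the convergence locally uniform.

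By monotonicity and \eqref{upper}, $W^n(P)\le\overline W_n(P\vee\underline P_n)+o(1)$. The matching lower bound follows from the first part, because $\sup_{y>0}\{\bar v_n(y)+Py\}=\overline W_n(P\vee\underline P_n)$. The limit is $C^1$ with derivative $y_n(z)^+$, so the subgradients converge locally uniformly. The limit is also positive while $v^n(0)=0$, so $0$ is eventually not a maximizer.
\end{proof}

\begin{lemma}\label{lem:horizon}
Uniformly for $T-1\le S<S'\le T+1$ and locally uniformly in $y>0$,
\[
\frac{v^n_{S'}(y)-v^n_S(y)}{S'-S}=-\eps\big(\theta z_n(y)^\gamma+o(1)\big).
\]
On each bounded set of $y\ge0$, the left side is at least $-C\eps$.
\end{lemma}

\begin{proof}
Consider an $\eps$-optimal control for a horizon in $[T-1,T+1]$, and take $z=z_n(y)$. Lemma~\ref{lem:zero} and \eqref{upper} give $\EE\Phi_z(\zeta_0)=o(1)$. Jensen's inequality gives $\EE\zeta_0=z+o(1)$, and the definition of $\Phi_z$ then gives
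\begin{equation}\label{conc}
\EE\zeta_0^\gamma=z_n(y)^\gamma+o(1).
\end{equation}
For bounded $y\ge0$ we still have $\EE\zeta_0^\gamma\le C$. Indeed $J\le\bar a-\EE\zeta_0^\gamma$, while the control with $Z=0$ and zero bonuses earns at least $-e^{\kappa(T+1)}y^\gamma$.

Extend a control for horizon $S$, with payoff $J$, by $Z=0$ on $(S,S']$. This leaves $\zeta_0$ unchanged, so
\begin{equation}\label{extend}
v^n_{S'}(y)\ge J-(e^{\kappa S'}-e^{\kappa S})\EE\zeta_0^\gamma.
\end{equation}

Next take a control for horizon $S'$, with payoff $J$, and fix $t<S$. As effort costs are nonnegative, there is an $\mathcal F_t$-measurable $\lambda\in[0,1]$ with
\[
e^{-t}Y_t=\lambda\,\EE\Big[\zeta_0+\sum_{i=1}^n\zeta_i\mathbf 1_{\{\tau_i>t\}}\,\Big|\,\mathcal F_t\Big].
\]
Follow this control until $t$. At $t$, pay each outstanding bonus with discounted utility $\lambda\EE[\zeta_i|\mathcal F_t]$, and take $Z=0$ afterwards. The result is admissible for horizon $S$, and its discounted terminal utility is $\lambda\EE[\zeta_0|\mathcal F_t]$. By Jensen's inequality and $\kappa>0$, the expected cost of the bonuses does not increase, and the terminal cost is at most $e^{\kappa S}\EE\zeta_0^\gamma$. Bounding the lost output and letting $t\uparrow S$, we find
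\begin{equation}\label{truncate}
v^n_S(y)\ge J+(e^{\kappa S'}-e^{\kappa S})\EE\zeta_0^\gamma-\rho\bar ae^{-\rho S}(S'-S).
\end{equation}
By \eqref{regime}, $e^{\kappa S'}-e^{\kappa S}=\eps(\theta+o(1))(S'-S)$ and $e^{-\rho S}=o(\eps)$. Apply \eqref{extend} and \eqref{truncate} along maximizing sequences, and use \eqref{conc} or the bound $\EE\zeta_0^\gamma\le C$.
\end{proof}

\subsection{The cost of risk}

For $P>0$, $y\in\partial W^n(P)$ and $\omega\ge0$, define
\begin{align*}
q_n(P,y)&:=\eps^{-1}\big[\cH(P,0)-\rho W^n(P)+(\rho-1)Py\big]+\theta z^\gamma,\\
L(P,\omega)&:=\eps^{-1}\big[\cH(P,0)-\cH(P,\eps\omega)\big].
\end{align*}
The function $L$ is continuous and nonnegative. Locally uniformly in the stated ranges of $z$,
\begin{align}
L(P,\omega)&\le\big(\tfrac12s(z)^2+o(1)\big)\omega&&\text{for $z>0$ and all $\omega\ge0$},\label{Lup}\\
L(P,\omega)&=\tfrac12s(z)^2\omega+o(1)&&\text{for $0<z<z^*$ and bounded $\omega$}.\label{Leq}
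\end{align}
For \eqref{Lup}, use $Z=h'(\hat a(\rho/P))$ in $\cH(P,\eps\omega)$. For \eqref{Leq}, let $Z$ attain $\cH(P,\eps\omega)$. Then $\hat a(Z)$ maximizes $\rho a-Ph(a)$ up to $O(\eps)$, so $\hat a(Z)\to a(z)>0$. Hence $Z\ge h'(\hat a(Z))=s(z)+o(1)$, and it remains to note that $L\ge\frac12\omega Z^2$.

\begin{lemma}\label{lem:visc}
Let $y\in\partial W^n(P)$ and $\omega>0$, and put
\[
\pi_\omega(x):=v^n(y)-P(x-y)-\tfrac\omega2(x-y)^2.
\]
The following hold locally uniformly in $z>\uz_n$, with errors independent of $\omega$.
\begin{enumerate}
\item If $\pi_\omega\le v^n$ near $y$, then $q_n(P,y)\le L(P,\omega)+o(1)$.
\item If $\pi_\omega\ge v^n$ near $y$ and $D_n(P)>0$, then $q_n(P,y)\ge L(P,\omega)-o(1)$.
\end{enumerate}
Under the hypotheses of the second statement, eventually $q_n(P,y)\ge-C$, locally uniformly in $z>0$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:zero} we may assume $y>0$, and $z_n(y)=z+o(1)$ if $z>\uz_n$. The definitions give
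\begin{equation}\label{resid}
\rho v^n(y)+Py-\cH(P,\eps\omega)=\eps\big(L(P,\omega)+\theta z^\gamma-q_n(P,y)\big).
\end{equation}
For the second statement, fix a term of the sequence and let
\[
\varphi_j(S,x):=\pi_\omega(x)+(x-y)^4+j(S-T)^2.
\]
As $j\to\infty$, the function $v^n_S(x)-\varphi_j(S,x)$ has local maxima $(S_j,x_j)\to(T,y)$. For large $j$ we have $\partial_{xx}\varphi_j<0$ there. If $n\ge1$, the middle term of \eqref{hjb} is also positive there, by \eqref{wait} and continuity. So the first term of \eqref{hjb}, evaluated with the derivatives of $\varphi_j$, is nonpositive.

At a local maximum, $\partial_S\varphi_j$ is at least the upper right derivative of $S\mapsto v^n_S(x_j)$, which Lemma~\ref{lem:horizon} bounds from below. Letting $j\to\infty$ shows that \eqref{resid} is at most $\eps(\theta z^\gamma+o(1))$ when $z>\uz_n$, and at most $C\eps$ in general. This gives both lower bounds. The first statement is proved in the same way, using local minima, the test functions $\pi_\omega(x)-(x-y)^4-j(S-T)^2$, and the supersolution property.
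\end{proof}

Define the limiting cost of risk by $R_n:=s^2/(2w_n)$. It is locally Lipschitz. Since $d_n-d_{n-1}=cz$, we have
\begin{equation}\label{RGamma}
w_n-w_{n-1}=\phi'',\qquad R_{n-1}-R_n=cz^\gamma\Gamma_n.
\end{equation}

\begin{lemma}\label{lem:risk}
Let $n\ge0$. Uniformly over $y\in\partial W^n(P)$, the following hold.
\begin{enumerate}
\item $q_n\le R_n+o(1)$, locally uniformly in $z>\uz_n$.
\item Let $U\subset(\uz_n,z^*)$ be open, and suppose that $D_n>0$ eventually on each compact subset of $U$. Then $q_n\to R_n$ locally uniformly on $U$.
\end{enumerate}
\end{lemma}

\begin{proof}
Work over a compact interval of $P$ in the relevant open set. Following \citet{Minty}, parametrize the graph of $\partial W^n$ by $\ell=P+y$. Then $P$ and $y$ are nondecreasing Lipschitz functions of $\ell$, with $\dot P+\dot y=1$ almost everywhere. The function $f:=q_n-R_n$ is Lipschitz in $\ell$, and $\eps f\to0$ uniformly by Lemma~\ref{lem:zero} and \eqref{fbode}.

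Put $\omega_*:=\dot P/\dot y\in[0,\infty]$. We have $\frac d{d\ell}W^n(P)=y\dot P$ and $\partial_P\cH(P,0)=-h(\hat a(\rho/P))$. Hence, almost everywhere,
\begin{equation}\label{fast}
\begin{split}
\eps\dot f&=(\rho-1)P\dot y-\big(y+h(\hat a(\rho/P))\big)\dot P+O(\eps)\\
&=(\gamma-1)P\,\frac{1-w_n\omega_*}{1+\omega_*}+o(1).
\end{split}
\end{equation}
The fraction is decreasing in $\omega_*$ and is read as $-w_n$ at $\omega_*=\infty$.

At a point where the parametrization is differentiable, the ratio $(P'-P)/(y'-y)$ tends to $\omega_*$ as $y'\to y$ with $(P',y')$ on the graph. Since $-P'$ is a supergradient of $v^n$ at $y'$, integration shows that $\pi_\omega\le v^n$ near $y$ if $\omega>\omega_*$, and $\pi_\omega\ge v^n$ near $y$ if $0<\omega<\omega_*$.

Fix a small $\lambda>0$. Where $f>\lambda$, Lemma~\ref{lem:visc}.1 and \eqref{Lup} eventually give $\omega_*\ge1/w_n+\lambda/s^2$. By \eqref{fast}, $\eps\dot f\le-c_\lambda$ almost everywhere on this set, for a constant $c_\lambda>0$. In the setting of the second statement, where $f<-\lambda$, Lemma~\ref{lem:visc}.2 and \eqref{Leq} give $\omega_*\le1/w_n-\lambda/s^2$, and hence $\eps\dot f\ge c_\lambda$.

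In both cases, as $\ell$ decreases, $f$ keeps its sign and $\eps|f|$ grows at rate at least $c_\lambda$. If this started at a fixed positive distance from the left end of the interval, $\eps|f|$ would be bounded away from zero at that end. This contradicts $\eps f\to0$. Since the interval and $\lambda$ are arbitrary, both statements follow.
\end{proof}

We shall also apply Lemma~\ref{lem:visc} to the second-order superjets and subjets $J^{2,\pm}W^n$ of \citet{CIL}. By convexity, the first component of such a jet lies in $\partial W^n(P)$.
\begin{itemize}
\item If $(y,X)\in J^{2,+}W^n(P)$, then $X\ge0$, and $\pi_\omega\ge v^n$ near $y$ for $0<\omega<1/X$. To see this, take $P'=P+\omega(x-y)$ in $v^n(x)\le W^n(P')-P'x$.
\item If $(y,X)\in J^{2,-}W^n(P)$ and $X>0$, then $\pi_\omega\le v^n$ near $y$ for $\omega>1/X$. Indeed, $W^n(P')\ge W^n(P)+y(P'-P)+(P'-P)^2/(2\omega)$ in a neighborhood of $P$. For $x$ near $y$, the convex function $P'\mapsto W^n(P')-P'x$ attains its minimum $v^n(x)$ in that neighborhood.
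\end{itemize}
By continuity, the resulting inequalities for $q_n$ extend to the closed jets $\overline J^{2,\pm}W^n$.

\subsection{The option value}

At almost every $P$, each $W^n$ has a second-order expansion, and we regard $q_n$ as a function of $P$ alone. Since $(\rho-1)P\phi'-\rho\phi=-\kappa cz^\gamma$, we have almost everywhere, for $n\ge1$,
\begin{equation}\label{Dode}
(\rho-1)PD_n'-\rho D_n=\eps(q_n-q_{n-1})+\kappa cz^\gamma.
\end{equation}
We claim that, for each $n\ge0$ and on each compact set of $z>0$, eventually
\begin{equation}\label{crude}
q_n\ge-C\quad\text{almost everywhere}.
\end{equation}
Where $D_n>0$, this follows from Lemma~\ref{lem:visc}, because $W^n$ has a superjet. Where $D_n=0$ we have $D_n'=0$, so $q_n=q_{n-1}-(\kappa/\eps)cz^\gamma$. Induction on $n$ proves the claim.

Put $\mu:=\rho(\gamma-1)/(\rho-1)$, which tends to $\gamma$, and $\widetilde D_n(z):=D_n(P)/(\eps cz^\mu)$. Then \eqref{Dode} becomes
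\begin{equation}\label{Dtilde}
z\widetilde D_n'(z)=\frac{\gamma-1}{\rho-1}\,z^{\gamma-\mu}\Big(\frac\kappa\eps+\frac{q_n-q_{n-1}}{cz^\gamma}\Big).
\end{equation}

\begin{lemma}\label{lem:option}
Let $n\ge1$. On each compact subset of $\cC_n$, eventually $D_n>0$. Moreover, $\widetilde D_n\to O_n$ locally uniformly on $(\uz_{n-1},\infty)$.
\end{lemma}

\begin{proof}
Set $\cC_0:=(0,z^*)$, so that the first statement is trivial for $n=0$. Since $\Gamma_n$ and $\uz_n$ decrease in $n$, we have $\cC_n\subset\cC_{n-1}$. Assume the first statement for $n-1$, and let $z_\eps\to z\in\cC_n$.

Suppose $z<\uz_{n-1}$. On $(0,\underline P_{n-1}]$, Lemma~\ref{lem:zero} shows that $D_n$ converges locally uniformly to
\[
\overline W_n(P\vee\underline P_n)-\overline W_{n-1}(\underline P_{n-1})-\phi(P).
\]
This function vanishes at $\underline P_{n-1}$ and has derivative $y_n(z)^+-cz<0$ to the left of it. It is therefore positive there, and $\widetilde D_n(z_\eps)\to\infty$.

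Suppose instead that $z\ge\uz_{n-1}$ and $O_n(z)>0$. Let $u$ be the smallest maximizer in the definition of $O_n(z)$. Then $O_n>0$ on $[z,u)$, so $(z,u)\subset\cC_{n-1}\cap(\uz_{n-1},z^*)$. By Lemma~\ref{lem:risk}.2, $q_{n-1}\to R_{n-1}$ on $(z,u)$. In a neighborhood of $[z,u]$ we also have $q_n\le R_n+o(1)$, because $z>\uz_n$, and $q_{n-1}\ge-C$ by \eqref{crude}. Integrate \eqref{Dtilde} from $z_\eps$ to $u$ and use $\widetilde D_n(u)\ge0$. Fatou's lemma and \eqref{RGamma} give
\begin{equation}\label{liminf}
\liminf\widetilde D_n(z_\eps)\ge\int_z^u(\Gamma_n-\theta)\frac{dx}x=O_n(z)>0.
\end{equation}
By compactness, the two cases prove the first statement for $n$.

By \eqref{crude}, \eqref{Dtilde} and Lemma~\ref{lem:risk}.1, the functions $\widetilde D_n$ are uniformly Lipschitz on compact subsets of $(\uz_{n-1},\infty)$. They vanish on $[z^*,\infty)$. Let $\widetilde D$ be a locally uniform limit along a subsequence. Then $\widetilde D\ge O_n$ by \eqref{liminf} and nonnegativity. On $\{\widetilde D>0\}$, apply Lemma~\ref{lem:risk}.2 to $q_n$ along the subsequence and Lemma~\ref{lem:risk}.1 to $q_{n-1}$. This gives $z\widetilde D'\ge\theta-\Gamma_n$ almost everywhere on that set. Integrating from $z$ to the next zero of $\widetilde D$ yields $\widetilde D(z)\le O_n(z)$. Hence every such limit equals $O_n$.
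\end{proof}

\subsection{Exact optimality of the golden hello}

\begin{lemma}\label{lem:contact}
Let $n\ge1$. On each compact subset of $\cI_n$, eventually $D_n=0$.
\end{lemma}

\begin{proof}
Only $z<z^*$ needs proof. Let $I\subset\operatorname{int}I'$ be compact intervals of $P$ whose values of $z$ lie in $\cI_n\cap(0,z^*)$. Suppose that, along a subsequence, $D_n(P_0)>0$ for some $P_0\in I$. Put
\[
\lambda:=\frac{\max_{I'}D_n}{\operatorname{dist}(I,\partial I')^2},\qquad \psi(P):=\lambda(P-P_0)^2.
\]
Lemma~\ref{lem:option} gives $\lambda=o(\eps)$. The function $D_n-\psi$ is positive at $P_0$ and nonpositive on $\partial I'$. So all its maximizers on $I'$ are interior and satisfy $D_n>0$.

Fix a term of the sequence, and let $(P_j,P_j')$ maximize
\[
(W^n-\phi-\psi)(P)-W^{n-1}(P')-\tfrac j2(P-P')^2
\]
over $I'\times I'$. We apply the theorem on sums \citep[Lemma 3.1 and Theorem 3.2]{CIL}. Along a subsequence $j\to\infty$, both points converge to a maximizer $\hat P$ of $D_n-\psi$, and there are jets
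\[
(x_j,X_j)\in\overline J^{2,+}W^n(P_j),\qquad (x_j',X_j')\in\overline J^{2,-}W^{n-1}(P_j')
\]
with
\begin{equation}\label{sums}
x_j-x_j'=(\phi+\psi)'(P_j),\qquad X_j-X_j'\le(\phi+\psi)''(P_j).
\end{equation}
The subgradients $x_j$ and $x_j'$ are bounded. From now on $z$, $s$, $w_n$, $w_{n-1}$ and $\phi''$ are evaluated at $\hat P$. The first relation in \eqref{sums} gives
\begin{equation}\label{gap}
\begin{split}
&\lim_{j\to\infty}\big[q_{n-1}(P_j',x_j')-q_n(P_j,x_j)\big]\\
&\qquad=\eps^{-1}\big[\kappa cz^\gamma+\rho D_n(\hat P)-(\rho-1)\hat P\psi'(\hat P)\big]=\theta cz^\gamma+o(1).
\end{split}
\end{equation}
Choose $j$ so large that the difference in \eqref{gap} is within $\eps$ of its limit, and that $P_j$ and $P_j'$ are within $\eps$ of $\hat P$, with $D_n(P_j)>0$.

Lemma~\ref{lem:visc}.2, \eqref{Leq} and Lemma~\ref{lem:risk}.1 give
\[
\frac{s^2}2\min\Big\{\frac1{X_j},\frac2{w_n}\Big\}-o(1)\le q_n(P_j,x_j)\le\frac{s^2}{2w_n}+o(1).
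\]
Hence $X_j\ge w_n-o(1)$ and $q_n(P_j,x_j)\ge s^2/(2X_j)-o(1)$. By \eqref{sums} and \eqref{RGamma},
\[
X_j'\ge X_j-\phi''-o(1)\ge w_{n-1}-o(1)>0.
\]
Lemma~\ref{lem:visc}.1 and \eqref{Lup} now give $q_{n-1}(P_j',x_j')\le s^2/(2X_j')+o(1)$. The map $X\mapsto(X-\phi'')^{-1}-X^{-1}$ is decreasing for $X>\phi''$, so \eqref{gap} yields
\begin{align*}
\theta cz^\gamma&\le\frac{s^2}2\Big(\frac1{X_j-\phi''}-\frac1{X_j}\Big)+o(1)\\
&\le\frac{s^2}2\Big(\frac1{w_{n-1}}-\frac1{w_n}\Big)+o(1)=cz^\gamma\Gamma_n(z)+o(1).
\end{align*}
This is impossible, because $\Gamma_n<\theta$ on the compact interval $I'$.
\end{proof}

\subsection{Conclusion of the proof}

Let $y\in K$, and let $-P_1$ be a supergradient of $v^N$ at $y$, so that $y\in\partial W^N(P_1)$. By Lemma~\ref{lem:zero}, $P_1\to\gamma z_N(y)^{\gamma-1}>0$ uniformly on $K$. By concavity, participation eventually binds.

For the first statement, let $-P_2$ be a supergradient of the concave function $\cM v^{N-1}$ at $y$. It minimizes $W^{N-1}(P)+\phi(P)-Py$, and $W^{N-1}+\phi$ converges to the strictly convex function $\overline W_N$ on $(\underline P_{N-1},\infty)$. So $P_2$ has the same limit as $P_1$. The definition of the transforms gives
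\[
D_N(P_1)\le v^N(y)-\cM v^{N-1}(y)\le D_N(P_2),
\]
and Lemma~\ref{lem:option} applies.

The second statement follows from Lemma~\ref{lem:option} and \eqref{wait}.

For the third, Lemma~\ref{lem:contact} shows that eventually $W^N=W^{N-1}+\phi$ near $P_1$, for all $y\in K$. Put $\eta:=\phi'(P_1)>0$, so that $\eta=cz_N(y)+o(1)$. Then $y-\eta\in\partial W^{N-1}(P_1)\subset[0,\infty)$, and
\[
v^N(y)=W^{N-1}(P_1)-P_1(y-\eta)+\phi(P_1)-P_1\eta=v^{N-1}(y-\eta)-(1+k)\eta^\gamma.
\]
Thus $y\in\cS_N$. The optimal $\eta$ is unique by strict concavity.\qed

\section{Proofs of Theorem \ref{thm:pattern} and Proposition \ref{prop:window}}

\subsection{Proof of Theorem \ref{thm:pattern}}

We construct a cost for which $\Gamma_N$ is constant, and show that Assumption~\ref{ass} leaves room to perturb it. Put
\[
A_0:=1+(N-1)c,\qquad A_1:=1+Nc=c\Lambda,\qquad z^*:=y_\circ/c,
\]
so that $K_+\cup K_-\subset(cz^*,A_1z^*)$. Let $M:=A_0A_1(z^*)^{2\gamma}$ and $\theta_0:=\gamma(\gamma-1)/(2M)$.

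\medskip
\emph{Step 1: a family of costs.} Let $\chi\in C_c^\infty((0,z^*))$, and let $\lambda\ge0$ be small. For $0<z\le z^*$, define $m(z)$ as the larger root of
\begin{equation}\label{mdef}
(m+A_0)(m+A_1)=\frac{\gamma(\gamma-1)}{2z^{2\gamma}\big(\theta_0-\lambda z\chi'(z)\big)}.
\end{equation}
Then $m$ is smooth and $m(z^*)=0$. Put $g(z):=-z^{2\gamma}m'(z)$. For $\lambda=0$,
\[
m(z)=\sqrt{\frac{c^2}4+Mz^{-2\gamma}}-\frac{A_0+A_1}2,\qquad
g(z)=\gamma M\Big(\frac{c^2z^2}4+Mz^{2-2\gamma}\Big)^{-1/2}.
\]
The last bracket has derivative $2z\big(c^2/4-(\gamma-1)Mz^{-2\gamma}\big)$. This is negative because $Mz^{-2\gamma}\ge1>c$. So $g>0$ and $g'>0$ on $(0,z^*]$. Both inequalities persist for small $\lambda$, since $m$ changes only on the support of $\chi$, and does so continuously in $C^2$.

Let $\alpha(z):=\int_z^{z^*}u^{-\gamma}g(u)du$. As $g(u)\sim\gamma\sqrt M\,u^{\gamma-1}$ at zero, $\alpha$ is a smooth decreasing bijection from $(0,z^*]$ onto $[0,\infty)$. Define $h$ by
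\[
h(0)=0,\qquad h'(\alpha(z))=z^{1-\gamma}.
\]
Then $h$ is smooth, $h'(0)=(z^*)^{1-\gamma}$, and $h''(\alpha(z))=(\gamma-1)/g(z)$. Thus $h''$ is positive and increasing, and Assumption~\ref{ass} holds.

Take $\bar a:=\alpha(\bar z)$, with $\bar z\in(0,z^*)$ to be chosen. On $[\bar z,z^*]$ we have $a=\alpha$, $s=z^{1-\gamma}$ and $b'=zm'$. Differentiating $zH'=H-b$ gives $H''=-m'$, and $H(z^*)=H'(z^*)=0$. Together with \eqref{mdef}, this gives on $[\bar z,z^*]$
\begin{equation}\label{design}
\begin{gathered}
y_n(z)=(1+nc)z-\int_z^{z^*}m(u)du,\qquad d_n(z)=z\big(1+nc+m(z)\big),\\
\Gamma_N(z)=\theta_0-\lambda z\chi'(z).
\end{gathered}
\end{equation}

\emph{Step 2: the perturbation.} For $\lambda=0$, the function $m$ is positive and not integrable at zero. Fix $\bar z$ so small that $y_{N+1}(\bar z)<0$ for $\lambda=0$. Still for $\lambda=0$, the sets $z_N(K_+)$ and $z_N(K_-)$ are disjoint compact subsets of $(\bar z,z^*)$. Choose open neighborhoods $U_+$ and $U_-$ of them with disjoint closures in $(\bar z,z^*)$. Choose $\chi\in C_c^\infty((\bar z,z^*))$ with
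\[
\chi\ge0,\qquad \chi=0\text{ on }U_+,\qquad \chi>\log(z^*/\bar z)\text{ on }U_-.
\]
Now fix $\lambda>0$ so small that Step 1 applies, that $y_{N+1}(\bar z)<0$ and $z_N(K_\pm)\subset U_\pm$ remain true, and that
\begin{equation}\label{next}
\Gamma_{N+1}=\Gamma_N\,d_{N-1}/d_{N+1}<\theta_0\quad\text{on }[\bar z,z^*].
\end{equation}
This is possible because these conditions are open and hold at $\lambda=0$. Set $\theta:=\theta_0+\lambda$.

\medskip
\emph{Step 3: verification.} Let $y\in K_+\cup K_-$ and $n\in\{N,N+1\}$. Since $y<A_1z^*\le y_n(z^*)$, the point $z=z_n(y)$ satisfies $z<z^*$. Hence $y_{n-1}(z)=y-cz>0$, and so $z\in(\uz_{n-1},z^*)\subset(\bar z,z^*)$. By \eqref{design}, for $\bar z\le z\le u\le z^*$,
\[
\int_z^u(\Gamma_N-\theta)\frac{dx}x=\lambda\big(\chi(z)-\chi(u)-\log(u/z)\big).
\]
For $z\in U_+$ this is nonpositive for every $u$, and $\Gamma_N(z)=\theta_0<\theta$. Thus $z_N(K_+)\subset\cI_N$. For $z\in U_-$ it is positive at $u=z^*$, so $z_N(K_-)\subset\cC_N$. By \eqref{next}, $z_{N+1}(K_+\cup K_-)\subset\cI_{N+1}$.

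Take $\rho=\gamma-\theta\sigma^2$ and $T=\log(1/\sigma^2)$. For small $\sigma$, Theorem~\ref{thm:criterion} gives all the claims.\qed

\subsection{Proof of Proposition \ref{prop:window}}

Put $z:=z_N(y)$ and $z':=z_N(y')$. By Theorem~\ref{thm:criterion}.2, $z\notin\cC_N$. So $y_{N-1}(z)\ge0$ and $O_N(z)=0$. In particular $y\ge cz$. Since $y'\le c\Lambda z'$, we obtain $z'>4^\gamma z$. If $z'>z^*$, then $z'\in\cI_N$, and $z'=z^*$ is the excluded value. We may therefore assume $z'<z^*$. Then $4z<z^*$, and $O_N(z)=0$ implies $\Gamma_N(z)\le\theta$.

Because $h'$ is convex, $\hat a$ is concave on $[\beta,\infty)$. As $h(\hat a(x))=\int_\beta^xu\,\hat a'(u)du$, the ratio $h(\hat a(x))/(x^2-\beta^2)$ is nonincreasing for $x>\beta$. Compare its values at $z^{1-\gamma}$ and at $(2z)^{1-\gamma}\ge2\beta$, and use $H(z)\ge\frac12b(2z)$. This gives
\[
b(z)\le\tfrac13\,4^\gamma b(2z)\le\tfrac23\,4^\gamma H(z)\le\tfrac23\,4^\gamma\big(1+(N-1)c\big)z,
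\]
where the last step is $y_{N-1}(z)\ge0$. Hence, for $n\in\{N-1,N\}$ and $u>4^\gamma z$,
\[
d_n(z)\le4^\gamma(1+nc)z<(1+nc)u\le d_n(u).
\]
Since $s$ is nonincreasing, $\Gamma_N(u)<\Gamma_N(z)\le\theta$ for all such $u$. Thus $(4^\gamma z,z^*)\subset\cI_N$, and Theorem~\ref{thm:criterion}.3 applies to $y'$.\qed

\end{document}
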